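# Stable Inner Product Relations: Universal Approximation with Continuous Dependence on the Target

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inner products of neural networks can approximate any Mercer kernel, and this fact underlies the relation heads of the Abstractor. Existing approximation theorems treat one target at a time. We prove that a whole compact convex family of kernels can be approximated with one fixed embedder and a low-dimensional head that depends continuously on the target. Up to logarithms, the head dimension is at most the dimension needed for a single target plus the square root of the metric entropy of the family. A topological lower bound shows that the square root is necessary in general. For relations on $N$ objects, the optimal dimension at accuracy $\epsilon$ is $\min\{N,\sqrt N/\epsilon\}$ up to logarithms. For Hölder kernels of every order, the dimension is polynomially smaller than the worst-case dimension of Mercer truncation. We determine its exponent at every smoothness for untied heads, and for tied heads when the smoothness is at least the input dimension.

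## 1. Introduction

The relations that a learner must represent often come in families. For example, two playing cards may be compared by color, by shape, or by some mixture of the two, and the mixture may drift from one task to the next. A relational model should be able to follow such a drift without abrupt changes in the relation it computes. We ask how many dimensions this requires.

In the Abstractor of Altabaa et al. (2023), relations are computed as inner products of learned features. Theorem 3.1 of that paper shows that every vector of Mercer kernels on a compact space is a uniform limit of such inner products; Okuno et al. (2018) had obtained a scalar version. Quantitative forms were given by Okuno et al. (2019) and by Altabaa and Lafferty (2024), with the feature dimension equal to the length of a truncated Mercer expansion. More recently, Zhao and Li (2026) have analyzed two-encoder models through spectral truncation in $L^2$, and Li et al. (2026) have given uniform rates for Hölder targets. On a finite set of objects, random projection can use far fewer dimensions than truncation (Johnson and Lindenstrauss, 1984; Alon et al., 2013; Alon and Klartag, 2017), and Jain (2026) has established the sharp form of the Johnson–Lindenstrauss lemma.

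All of these results fix the target first. A spectral truncation jumps when eigenvalues cross, and any fixed projection fails on some target. Continuity is a standard requirement in nonlinear approximation (DeVore et al., 1989; Cohen et al., 2022), and Franco (2024) studies it for low-rank approximation in Hilbert norms. To our knowledge, its cost in the dimension of an inner product relation has not been determined.

In this paper we strengthen the theorem of Altabaa et al. so that the embedder is shared by a whole family of targets, the approximation is continuous in the target, and the head dimension is explicitly bounded (Theorem 3.1). The bound is optimal up to logarithms for the family of all Mercer kernels on $N$ objects (Theorem 3.2). At a fixed accuracy, this gives three different scales:

| What must be continuous in the target | Dimension |
|---|---|
| Nothing (random projection) | $O(\log N)$ |
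| The computed relation | $\sqrt N$, up to logarithms |
| The feature vectors themselves | exactly $N$ |

For $C^s$ kernels on $[0,1]^d$, Mercer truncation needs at least order $\epsilon^{-d/s}$ dimensions in the worst case. We improve this exponent for every $s$ and $d$, while also gaining continuity (Theorem 3.3).

## 2. The Stable Approximation Framework

### 2.1. Relation heads and their dimension

Let $\mathcal X$ be a compact Hausdorff space. A *Mercer kernel* is a continuous, symmetric, positive semi-definite (PSD) function on $\mathcal X\times\mathcal X$. A head of the multi-head relation module computes

$$\langle W_1\phi(x),W_2\phi(y)\rangle=\phi(x)^\top M\phi(y),\qquad M=W_1^\top W_2, \tag{2.1}$$

where $\phi:\mathcal X\to\mathbb R^N$ is the embedder and $W_1,W_2\in\mathbb R^{d_p\times N}$. The head is *tied* if $W_1=W_2$. Tied heads correspond to PSD matrices $M$ of rank at most $d_p$, and $M$ determines the weights up to an orthogonal transformation of $\mathbb R^{d_p}$.

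More generally, a *relation of dimension $k$* is a function $\langle f(x),g(y)\rangle$ with $f,g\in C(\mathcal X,\mathbb R^k)$. It is tied if $f=g$. For a family $\mathcal K$ of Mercer kernels, consider rules $r\mapsto\hat r$ such that $\hat r$ has dimension $k\ge1$ and $\|r-\hat r\|_\infty\le\epsilon$ for every $r\in\mathcal K$. We denote the least possible $k$ by

- $q(\epsilon)$, if the rule is arbitrary;
- $k_{\rm untied}(\epsilon)$, if the rule is continuous in the supremum norm;
- $k_{\rm tied}(\epsilon)$, if in addition each $\hat r$ is tied;
- $k_{\rm enc}(\epsilon)$, if in addition the encoder $f$ is continuous in $r$.

Thus $q\le k_{\rm untied}\le k_{\rm tied}\le k_{\rm enc}$. Lower bounds on these quantities apply to networks of any size.

For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry. The metric entropy $H(\mathcal C,\delta)$ is the logarithm of the least number of closed $\|\cdot\|_\infty$-balls of radius $\delta$ that cover $\mathcal C$. We write $\mathcal G_N$ for the PSD $N\times N$ matrices with diagonal entries at most one. Constants $c,C>0$ are absolute until Section 3.3.

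We use two standard tools repeatedly.

*Gluing.* Suppose each point $\theta$ of a metric space is assigned a convex subset of $\mathbb R^n$, and each $\theta$ has a neighborhood on which these subsets have a common point. Then a partition of unity gives a continuous selection.

*Random projection.* Let $S\in a\mathcal G_N$, let $0<\delta\le a$, and let $A$ be a standard Gaussian $N\times k$ matrix. If $k\ge C(a/\delta)^2\log(2N)$, then

$$\mathbb P\Big(\big\|k^{-1}S^{1/2}AA^\top S^{1/2}-S\big\|_\infty<\delta\Big)>\tfrac12. \tag{2.2}$$

This is the Johnson–Lindenstrauss lemma for inner products. For $\delta<1$, applying it at accuracy $\delta/2$ and rounding the projected vectors to a $\delta/8$-net gives

$$H(\mathcal G_N,\delta)\le CN\delta^{-2}\log(2N)\log(2+1/\delta). \tag{2.3}$$

For $\delta\ge1$ the left side is zero. Sharper estimates are in Alon and Klartag (2017).

### 2.2. Describing a convex family by few parameters

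The first step converts entropy into a continuous parametrization. Cohen et al. (2022) do this in Hilbert space. Their argument shows that for any finite set $V$ in a Euclidean space there are continuous maps $e$, into $\mathbb R^h$, and $e'$, back from $\mathbb R^h$, with

$$h\le C(1+\log|V|),\qquad \|y-e'(e(y))\|_2\le3\operatorname{dist}(y,V)\quad\text{for all }y. \tag{2.4}$$

Indeed, embed $V$ in $\mathbb R^h$ with distortion two, and extend the embedding and its inverse by Kirszbraun's theorem. The composition is 2-Lipschitz and fixes $V$.

To reach the supremum norm, we apply (2.4) to the gradients in the method of Frank and Wolfe (1956).

**Lemma 2.1** (From entropy to parameters)**.** *Let $\mathcal C\subset[-a,a]^n$ be nonempty, compact and convex. Let $0<\epsilon\le a$ and $L=\log(2n)$. There are continuous maps $u:\mathcal C\to[0,1]^m$ and $v:[0,1]^m\to\mathcal C$ with $\|x-v(u(x))\|_\infty\le\epsilon$ on $\mathcal C$, where*

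$$m\le CL\log(2a/\epsilon)\,\big(1+H(\mathcal C,\epsilon/(CL))\big).$$

*Proof.* Put $\delta=c\epsilon/L$ and $H=H(\mathcal C,\delta)$. Suppose $z_0=z_0(x)\in\mathcal C$ is continuous in $x$ and $\|x-z_0\|_\infty\le\rho$, where $\rho>\epsilon$. We construct an approximation with error $\rho/2$. It will be a continuous $\mathcal C$-valued function of $z_0$ and of $CL(1+H)$ further continuous real measurements of $x$. The lemma follows by starting from a constant $z_0$ with $\rho=2a$, iterating, and rescaling all measurements into $[0,1]$.

Let $\beta=8L/\rho$ and

$$F(y)=\beta^{-1}\log\sum_{i=1}^n\big(e^{\beta y_i}+e^{-\beta y_i}\big).$$

This function is convex, $F(0)=\rho/8$, and

$$\|y\|_\infty\le F(y)\le\|y\|_\infty+\tfrac\rho8,\qquad F(y+y')\le F(y)+\langle\nabla F(y),y'\rangle+\tfrac\beta2\|y'\|_\infty^2 .$$

Its gradient is the difference of the two halves of $p(y)=\operatorname{Softmax}(\beta y,-\beta y)$.

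If $\|y-y'\|_\infty\le2\delta$, corresponding entries of the unit vectors $\sqrt{p(y)}$ and $\sqrt{p(y')}$ have ratio between $e^{-16c}$ and $e^{16c}$. The set $\mathcal C-\mathcal C$ has a $2\delta$-net of size at most $e^{2H}$. Apply (2.4) to the image of this net under $\sqrt p$, and square the entries of the decoded vector. For small $c$, we conclude that $C(1+H)$ continuous measurements of any $y\in\mathcal C-\mathcal C$ continuously determine a vector $\hat g$ with

$$\|\hat g-\nabla F(y)\|_1\le\rho/64 .$$

Next, for $z\in\mathcal C$ and $g\in\mathbb R^n$, let

$$\mu(z,g)=\max\{\langle g,y\rangle: y\in\mathcal C,\ \|y-z\|_\infty\le\rho\}.$$

By compactness, $\mu$ is upper semicontinuous. A maximizer $w$ at one point therefore satisfies

$$\|w-z\|_\infty<2\rho,\qquad\langle g,w\rangle>\mu(z,g)-\rho/64$$

at all nearby points. Gluing gives a continuous $w(z,g)\in\mathcal C$ with these properties.

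Set $\lambda=1/(1024L)$. Given $z_t$, measure an estimate $\hat g_t$ of $g_t=\nabla F(x-z_t)$, and put

$$w_t=w(z_0,\hat g_t),\qquad z_{t+1}=z_t+\lambda(w_t-z_t).$$

All iterates lie in $\mathcal C$ and within $2\rho$ of $z_0$. Since $x$ is feasible for $\mu(z_0,\hat g_t)$ and $\|w_t-x\|_\infty\le3\rho$, we have $\langle g_t,w_t-x\rangle\ge-\rho/16$. Writing $F_t=F(x-z_t)$, convexity gives $\langle g_t,x-z_t\rangle\ge F_t-\rho/8$. Hence

$$F_{t+1}\le F_t-\lambda\Big(F_t-\frac{3\rho}{16}\Big)+\frac\beta2\lambda^2(4\rho)^2=F_t-\lambda\Big(F_t-\frac\rho4\Big).$$

Since $F_0\le9\rho/8$, after $\lceil2/\lambda\rceil$ steps we have $\|x-z_t\|_\infty\le F_t\le\rho/2$. □

### 2.3. Random projection along a family

The event in (2.2) is not likely enough for a union bound over many parameters. Being *near* that event is much more likely, and this turns out to suffice.

**Lemma 2.2** (Continuous Gaussian selection)**.** *Let $m,n\ge1$, and let $U\subset[0,1]^m\times\mathbb R^n$ be relatively open. Suppose every section $U_\theta$ has standard Gaussian measure greater than $1/2$. Then there is a continuous $A:[0,1]^m\to\mathbb R^n$ such that, in Euclidean distance,*

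$$\operatorname{dist}(A(\theta),U_\theta)<C\sqrt{m\log(m+n)}\quad\text{for all }\theta.$$

*Proof.* Each section contains a compact set of measure at least $1/2$, and that set lies in all nearby sections. Subdivide $[0,1]^m$ into small cubes, and each cube into $m!$ simplices by the standard triangulation. If the cubes are small enough, each simplex $\sigma$ has a compact set $K_\sigma$ of measure at least $1/2$ that lies in $U_\theta$ for all $\theta\in\sigma$.

Assign independent standard Gaussian vectors $A_v$ to the vertices. With barycentric coordinates $b_v$, define

$$A(\theta)=\sum_v\sqrt{b_v(\theta)}\,A_v .$$

On $\sigma$ this equals $\Gamma_\sigma\xi$, where $\Gamma_\sigma$ is a standard Gaussian $n\times(m+1)$ matrix and $\xi=\xi(\theta)$ is a unit vector.

Let $\eta=(m+n+1)^{-1/2}$, and fix an $\eta$-net of the unit sphere of $\mathbb R^{m+1}$ of size at most $(3/\eta)^{m+1}$. Call $\sigma$ *bad* if $\|\Gamma_\sigma\|_{\rm op}>\sqrt n+\sqrt{m+1}+t$, or if $\operatorname{dist}(\Gamma_\sigma\xi,K_\sigma)>t$ for some $\xi$ in the net. By Gaussian concentration (see Vershynin, 2018),

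$$\mathbb P(\sigma\text{ is bad})\le\big(1+(3/\eta)^{m+1}\big)e^{-t^2/2}\le\frac1{e\,3^m\,m!}$$

for $t=C\sqrt{m\log(m+n)}$.

A simplex shares vertices with at most $3^mm!$ simplices, itself included. By the Lovász local lemma (see Alon and Spencer, 2016), some assignment has no bad simplex. For that assignment, $\operatorname{dist}(A(\theta),U_\theta)\le2t+2$ everywhere. □

**Lemma 2.3** (Continuous rank reduction)**.** *Let $R:[0,1]^m\to a\mathcal G_N$ be continuous, let $0<\epsilon\le a$, and put $\ell_0=\log(2Na/\epsilon)$. There is a continuous PSD family $M(\theta)$ with $\|M(\theta)-R(\theta)\|_\infty\le\epsilon$ and*

$$\operatorname{rank}M(\theta)\le C\ell_0^4\,a^2/\epsilon^2+C\ell_0^{3/2}\sqrt m .$$

*Proof.* With $C_1$ a large constant, set

$$J=\lceil\log_2(2Na/\epsilon)\rceil,\qquad\delta=\frac\epsilon{2J},\qquad k=\Big\lceil C_1\Big(\frac{a^2}{\delta^2}\log(2N)+\sqrt{m\log(2N)}\Big)\Big\rceil .$$

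It suffices to achieve rank $2kJ$. If $k\ge N$, take $M=R$. Otherwise $m+Nk\le2N^2$.

Starting from $R_0=R$, we construct continuous PSD families $R_j$ with diagonal at most $a+j\delta\le2a$ and trace at most $\tau_j=2^{-j}Na$.

Let $S$ be obtained from $R_j$ by replacing each eigenvalue $\lambda$ with $\min\{\lambda,\tau_j/k\}$. Then $S$ and $P_j=R_j-S$ are continuous and PSD, and $\operatorname{rank}P_j\le k$. Apply Lemma 2.2 to the events (2.2) for $S(\theta)$, and put $Y_*=S^{1/2}A/\sqrt k$. Since $\|S\|_{\rm op}\le\tau_j/k$, for each $\theta$ there is a matrix $Z\in\mathbb R^{N\times k}$ with

$$\|ZZ^\top-S(\theta)\|_\infty<\delta,\qquad\|Z-Y_*(\theta)\|_F^2<\frac{\tau_j}{k^2}\,Cm\log(2N)\le\frac{\tau_j}2 .$$

The same $Z$ works in a neighborhood of $\theta$. Take a finite partition of unity $\pi_\nu$ subordinate to these neighborhoods, with corresponding matrices $Z_\nu$, and define

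$$Y_j=\sum_\nu\pi_\nu Z_\nu,\qquad R_{j+1}=\sum_\nu\pi_\nu(Z_\nu-Y_j)(Z_\nu-Y_j)^\top .$$

The mean minimizes the average squared distance, so

$$\operatorname{tr}R_{j+1}\le\sum_\nu\pi_\nu\|Z_\nu-Y_*\|_F^2\le\tau_{j+1}.$$

Also $Y_jY_j^\top+R_{j+1}=\sum_\nu\pi_\nu Z_\nu Z_\nu^\top$. Therefore

$$\|R_j-(P_j+Y_jY_j^\top+R_{j+1})\|_\infty\le\delta .$$

This also gives the diagonal bound for $R_{j+1}$, completing the induction.

Finally, let $M=\sum_{j<J}(P_j+Y_jY_j^\top)$. Its rank is at most $2kJ$, and its error is at most $J\delta+\operatorname{tr}R_J\le\epsilon$. □

### 2.4. From approximate rank to continuous rank

Lemma 2.3 is most effective when the diagonal is small. The next lemma arranges this, using a minimax argument in the spirit of Ismagilov (1968).

**Lemma 2.4** (Removing a low-rank part)**.** *Let $G(\theta)$, $\theta\in[0,1]^m$, be a continuous family of PSD matrices, each within $\epsilon$ entrywise of some matrix of rank at most $q$, where $q\ge1$. Then $G=P+R$ for continuous PSD families $P,R$ such that $\operatorname{rank}P\le2q$ and the diagonal of $R$ is at most $6\epsilon\sqrt q$.*

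*Proof.* Fix $\theta$ and write $G=B+E$, with $\operatorname{rank}B\le q$ and $\|E\|_\infty\le\epsilon$. For a probability vector $w$, let $D=\operatorname{diag}(\sqrt w)$, and let $\Pi$ be the orthogonal projection onto the column space of $DBD$. Since $\operatorname{tr}(DED)\le\epsilon$ and $\|DED\|_F\le\epsilon$,

$$\operatorname{tr}\big((I-\Pi)DGD\big)=\operatorname{tr}(DED)-\operatorname{tr}(\Pi DED)\le2\epsilon\sqrt q .$$

Thus the eigenvalues of $DGD$ after the largest $q$ sum to at most $2\epsilon\sqrt q$. The matrix $G^{1/2}D^2G^{1/2}$ has the same eigenvalues. With $\mathcal Q=\{Q:0\preceq Q\preceq I,\ \operatorname{tr}(I-Q)\le q\}$, it follows that

$$\max_w\min_{Q\in\mathcal Q}\sum_iw_i(G^{1/2}QG^{1/2})_{ii}\le2\epsilon\sqrt q .$$

By the minimax theorem, one $Q$ bounds all the diagonal entries at once. Gluing gives a continuous $Q(\theta)\in\mathcal Q$ for which they are at most $3\epsilon\sqrt q$.

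Replace each eigenvalue $\lambda$ of $Q$ by $\min\{2\lambda,1\}$ to obtain $Q'$. Then $Q'\preceq2Q$. Moreover $\operatorname{rank}(I-Q')\le2q$, since at most $2q$ eigenvalues of $Q$ are below $1/2$. Take $R=G^{1/2}Q'G^{1/2}$ and $P=G-R$. □

**Proposition 2.5** (Stable approximation of Gram matrices)**.** *Let $\mathcal C\subset\mathcal G_N$ be compact and convex, let $0<\epsilon\le1/2$, and put $\ell=\log(2N/\epsilon)$. Suppose each member of $\mathcal C$ is within $\epsilon$ of a matrix of rank at most $q$, where $q\ge1$. Then there is a continuous PSD-valued map $M$ on $\mathcal C$ with $\|M(G)-G\|_\infty\le2\epsilon$ and*

$$\operatorname{rank}M(G)\le C\ell^4q+C\ell^{5/2}\sqrt{H(\mathcal C,\epsilon/(C\ell))}.$$

*Proof.* We may assume $q\le N$. Lemma 2.1 gives $u$ and $v$ with $m\le C\ell^2(1+H(\mathcal C,\epsilon/(C\ell)))$. Since $v$ takes values in $\mathcal C$, Lemma 2.4 gives $v=P+R$. Lemma 2.3, with $a=6\epsilon\sqrt q$, approximates $R$ by a family $M'$ of rank at most $C\ell^4q+C\ell^{3/2}\sqrt m$. Take $M=(P+M')\circ u$. □

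## 3. Function classes

We now apply these results to relation heads: first on a general space, then on a finite set of objects, and finally under smoothness assumptions.

### 3.1. Stable approximation by inner product relations

Let $\mathcal K$ be a family of Mercer kernels that is compact in the supremum norm. By equicontinuity, there are an open cover $O_1,\dots,O_N$ of $\mathcal X$ and points $x_i\in O_i$ such that

$$|r(x,y)-r(x_i,x_j)|\le\epsilon\qquad(r\in\mathcal K,\ x\in O_i,\ y\in O_j).$$

Let $N$ be the least size of such a cover. It enters the head dimension only through its logarithm.

The only property of MLPs we use is uniform density in $C(\mathcal X,\mathbb R^N)$, which holds for compact $\mathcal X\subset\mathbb R^d$ (Hornik et al., 1989). On other compact spaces, any dense class may take their place.

**Theorem 3.1** (Stable universal approximation)**.** *Let $\mathcal K$ be a compact convex family of Mercer kernels bounded by one. Let $0<\epsilon\le1/2$ and $\ell=\log(2N/\epsilon)$. There are one MLP $\phi:\mathcal X\to\mathbb R^N$, a dimension*

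$$d_p\le C\ell^4\,q(\epsilon)+C\ell^{5/2}\sqrt{H\big(\mathcal K,\epsilon/(C\ell)\big)}, \tag{3.1}$$

*and matrices $W(r)\in\mathbb R^{d_p\times N}$, $r\in\mathcal K$, with the following properties.*

1. *The map $r\mapsto W(r)^\top W(r)$ is continuous.*
2. *For every $d_r$ and every relation function $(r_1,\dots,r_{d_r})\in\mathcal K^{d_r}$,*
$$\max_{i\le d_r}\ \sup_{x,y\in\mathcal X}\big|r_i(x,y)-\langle W(r_i)\phi(x),W(r_i)\phi(y)\rangle\big|\le4\epsilon .$$

*Proof.* Let $G_r=[r(x_i,x_j)]_{ij}$, and let $\psi=(\psi_1,\dots,\psi_N)$ be a partition of unity subordinate to the cover. Then $|r(x,y)-\psi(x)^\top G_r\psi(y)|\le\epsilon$.

The matrices $G_r$ form a compact convex subset of $\mathcal G_N$. Restriction to the points $x_i$ increases neither entropy nor approximate rank. Proposition 2.5 therefore gives a continuous PSD family $M(r)$ within $2\epsilon$ of $G_r$, with rank bounded by (3.1). Since $\|\psi(x)\|_1=1$,

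$$|r(x,y)-\psi(x)^\top M(r)\psi(y)|\le3\epsilon .$$

Choose an MLP with $\sup_x\|\phi(x)-\psi(x)\|_1\le\epsilon/6$. As $\|M(r)\|_\infty\le2$, replacing $\psi$ by $\phi$ adds at most $\epsilon$ to the error. Finally, factor $M(r)=W(r)^\top W(r)$. □

*Remark 3.1.* The theorem of Altabaa et al. (2023) follows by rescaling $r_1,\dots,r_{d_r}$, taking $\mathcal K$ to be their convex hull, and absorbing $W(r_i)$ into the last layer of $\phi$.

*Remark 3.2.* For a continuous family $r_\theta$ indexed by $\theta\in[0,1]^m$, convexity is unnecessary. Skipping Lemma 2.1 gives heads that are continuous in $\theta$, with $d_p\le C\ell^4q(\epsilon)+C\ell^{3/2}\sqrt m$.

### 3.2. Relations on a finite set of objects

Any rule with accuracy $\epsilon$ needs dimension at least $q(\epsilon)$. We now show that the second term of (3.1) is also needed. When $\mathcal X$ has $N$ points, the Mercer kernels bounded by one form the set $\mathcal G_N$.

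**Theorem 3.2** (The cost of continuity)**.** *For $\mathcal K=\mathcal G_N$ and $0<\epsilon\le1/3$,*

$$\frac1{16}\min\Big\{N,\frac{\sqrt N}\epsilon\Big\}\le k_{\rm untied}(\epsilon)\le k_{\rm tied}(\epsilon)\le\min\Big\{N,\ C\log^5(2N)\frac{\sqrt N}\epsilon\Big\},$$

*and $k_{\rm enc}(\epsilon)=N$.*

*Proof. Upper bounds.* The rows of $G^{1/2}$ give an exact continuous encoder of dimension $N$. It remains to treat $\epsilon>N^{-1/2}$, where $\ell\le C\log(2N)$. Apply Proposition 2.5 at accuracy $\epsilon/2$. By (2.2), $q\le C\ell/\epsilon^2\le C\ell\sqrt N/\epsilon$. By (2.3), the square root of the entropy is at most $C\ell^2\sqrt N/\epsilon$.

*Lower bound for continuous relations.* We construct a family of block-diagonal targets on which any continuous approximation must somewhere be exactly block triangular, after compression to suitable subspaces. Set

$$t=\min\{N,\lfloor1/(8\epsilon^2)\rfloor\},\qquad b=\lfloor\sqrt{N/t}\rfloor .$$

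We will prove $k_{\rm untied}(\epsilon)\ge bt/2$. This suffices, since $bt/2\ge\sqrt{Nt}/4$ and $t\ge\min\{N,1/(16\epsilon^2)\}$.

First we attach a kernel to each $t$-dimensional subspace $E\subset\mathbb R^n$, using a regularized form of the optimal design of Kiefer and Wolfowitz (1960). Let the columns of $V\in\mathbb R^{n\times t}$ be an orthonormal basis of $E$, and denote its rows by $v_i^\top$. Over positive probability vectors $w$, maximize

$$\log\det\big(V^\top\operatorname{diag}(w)V\big)+\frac tn\sum_i\log w_i .$$

The objective is strictly concave and independent of the basis. It tends to $-\infty$ at the boundary, uniformly in $E$. The maximizer is therefore unique and continuous in $E$.

At the maximizer, write $\Omega=\operatorname{diag}(w)$ and $\Sigma=V^\top\Omega V$. Stationarity says that $v_i^\top\Sigma^{-1}v_i+t/(nw_i)$ is independent of $i$. Averaging against $w$ shows that its value is $2t$. Define

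$$G_E=\frac1{2t}V\Sigma^{-1}V^\top\in\mathcal G_n,\qquad T_V=\Omega V\Sigma^{-1/2}.$$

The matrix $G_E$ depends only on $E$, and $T_{VO}=T_VO$ for orthogonal $O$. Since $\Omega^{1/2}V\Sigma^{-1/2}$ has orthonormal columns, for every matrix $\Delta$ we have

$$T_V^\top G_ET_V=\frac{I_t}{2t},\qquad\|T_V^\top\Delta T_V\|_F\le\|\Omega^{1/2}\Delta\Omega^{1/2}\|_F\le\|\Delta\|_\infty . \tag{3.2}$$

Now let $(E_1,\dots,E_b)$ range over the product of Grassmannians

$$\mathcal B=\prod_{j=1}^b\operatorname{Gr}_t(\mathbb R^{jt}),\qquad\dim\mathcal B=t^2\,\frac{b(b-1)}2 .$$

The target is $G_{E_1}\oplus\dots\oplus G_{E_b}$, padded with zeros; it fits because $tb(b+1)/2\le N$. Let $M$ be its approximation under a continuous rule, with blocks $M_{ij}$, and put

$$C_{ij}=T_{V_i}^\top M_{ij}T_{V_j}.$$

Changing the bases replaces $C_{ij}$ by $O_i^\top C_{ij}O_j$. Thus $(C_{ij})_{i<j}$ is a continuous section of the vector bundle $\bigoplus_{i<j}E_i\otimes E_j$, whose rank equals $\dim\mathcal B$.

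We use a standard parity principle. Suppose a real vector bundle over a closed manifold has rank equal to the dimension of the manifold, and some smooth section has exactly one zero, which is nondegenerate. Then its top Stiefel–Whitney class is nonzero, so every continuous section has a zero (see Milnor and Stasheff, 1974).

Regard each $\mathbb R^{jt}$ as the first $jt$ coordinates of $\mathbb R^{bt}$, and consider the section $(V_i^\top V_j)_{i<j}$. It vanishes exactly when the $E_j$ are mutually orthogonal. By induction on $j$, this forces $E_j$ to be the $j$th coordinate block. Near that point, $E_j$ is the column space of a matrix with blocks $X_{1j},\dots,X_{j-1,j},I_t$. In these coordinates $V_i^\top V_j=X_{ij}+O(\|X\|^2)$, so the zero is nondegenerate.

Consequently, at some point of $\mathcal B$ all $C_{ij}$ with $i<j$ vanish. At that point,

$$\operatorname{rank}M\ge\operatorname{rank}[C_{ij}]\ge\sum_j\operatorname{rank}C_{jj}.$$

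By (3.2), $\|C_{jj}-I_t/(2t)\|_F\le\epsilon$. The null space of $C_{jj}$ therefore has dimension at most $4t^2\epsilon^2\le t/2$. Hence $\operatorname{rank}M\ge bt/2$.

*Lower bound for continuous encoders.* Here we adapt the antipodal argument of DeVore et al. (1989). Suppose $F(G)\in\mathbb R^{N\times k}$ is continuous, $\|FF^\top-G\|_\infty\le\epsilon$, and $k<N$. For $\|v\|_\infty=1$, let $z_i(v)=\operatorname{sign}(v_i)(|v_i|-3/4)_+$, so that $z(v)\ne0$. The map $v\mapsto F(vv^\top)^\top z(v)$ is continuous and odd. By the Borsuk–Ulam theorem it has a zero. There,

$$\tfrac9{16}\|z\|_1^2\le z^\top(vv^\top-FF^\top)z\le\epsilon\|z\|_1^2,$$

which is a contradiction. □

The last statement explains why Theorem 3.1 asks for continuity of $W^\top W$. Continuity of $W$ itself would rule out any reduction of dimension on $\mathcal G_N$.

### 3.3. Smooth relations

For $s>0$, let $\mathcal K_s$ be the Mercer kernels on $\mathcal X=[0,1]^d$ that lie in the unit ball of $C^s([0,1]^{2d})$. That is, derivatives of order at most $\lceil s\rceil-1$ are bounded by one, and those of top order are Hölder with exponent $s-\lceil s\rceil+1$ and constant one. Put

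$$\alpha=\frac sd,\qquad\gamma=\max\Big\{\frac2{1+2\alpha},\frac1{2\alpha}\Big\},\qquad\gamma'=\max\Big\{\frac2{1+2\alpha},\frac{1+\alpha}{\alpha(2+\alpha)}\Big\}.$$

Then $\gamma\le\gamma'<d/s$, and $\gamma=\gamma'$ when $s\ge d$. In this subsection constants may depend on $s$ and $d$, and $\widetilde O$ hides powers of $\log(1/\epsilon)$.

**Theorem 3.3** (Stable dimension of Hölder relations)**.** *For $\mathcal K=\mathcal K_s$ and all sufficiently small $\epsilon$,*

$$c\epsilon^{-\gamma}\le k_{\rm untied}(\epsilon)\le\widetilde O(\epsilon^{-\gamma}),\qquad c\epsilon^{-\gamma}\le k_{\rm tied}(\epsilon)\le\widetilde O(\epsilon^{-\gamma'}),\qquad k_{\rm enc}(\epsilon)\asymp\epsilon^{-d/s}.$$

*The upper bounds are attained by heads (2.1) over one MLP embedder with $O(\epsilon^{-d/s})$ outputs.*

*Proof. Lower bounds.* Divide the cube into $n=h^d$ equal subcubes. Let $b_1,\dots,b_n$ be rescaled copies of one smooth bump, each supported inside its subcube and equal to one at the center. The products $b_i(x)b_j(y)$ have disjoint supports, so for small $c_0$,

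$$r_G(x,y)=c_0n^{-\alpha}\sum_{i,j}G_{ij}b_i(x)b_j(y)\in\mathcal K_s\qquad(G\in\mathcal G_n). \tag{3.3}$$

Evaluating at the centers turns a rule for $\mathcal K_s$ into a rule of the same type for $\mathcal G_n$, with accuracy $\delta=\epsilon n^\alpha/c_0$.

Choose $n\asymp\epsilon^{-1/\alpha}$ with $\delta\le1/3$. Theorem 3.2 gives $k_{\rm untied}\ge\sqrt n/16$ and $k_{\rm enc}\ge n$. Choose instead $n\asymp\epsilon^{-2/(1+2\alpha)}$ with $\delta\le n^{-1/2}/3$. It gives $k_{\rm untied}\ge n/16$. These prove all the lower bounds.

*Multiscale features.* Let $I_j$ be continuous tensor-product Lagrange interpolation of degree $\lceil s\rceil$ on dyadic cubes of side $2^{-j}$. Its equispaced grid $X_j$ has $n_j\asymp2^{jd}$ points. The grids and the interpolation spaces are nested, and the absolute values of the nodal basis functions sum to at most a constant $B$. By Taylor's theorem, $I_j$ and $I_j\otimes I_j$ have error $O(n_j^{-\alpha})$ on the respective $C^s$ unit balls.

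Choose $J$ with $N=n_J\asymp\epsilon^{-1/\alpha}$. Let $G$ be the restriction of $r$ to $X_J\times X_J$, and let $\psi$ be the nodal basis of $I_J$. For any matrix $M$,

$$\sup_{x,y}|r(x,y)-\psi(x)^\top M\psi(y)|\le C\epsilon+B^2\|M-G\|_\infty .$$

As in Theorem 3.1, we may replace $\psi$ by a fixed MLP. The encoder $G^{1/2}\psi$ proves the upper bound on $k_{\rm enc}$. For the other two bounds it suffices to approximate $G$ continuously with error $\widetilde O(\epsilon)$, since we can then divide $\epsilon$ by a power of its logarithm.

Let $\Phi(x)$, $x\in X_J$, be the columns of $G^{1/2}$. For $z\in X_j$, put $\sigma_j(z)=\Phi(z)-I_{j-1}\Phi(z)$. Its squared norm results from applying the interpolation error functional at $z$ to both arguments of $r$. One application gives $O(n_j^{-\alpha})$, and the other costs a factor of at most $1+B$. Hence

$$\|\sigma_j(z)\|_2\le u_j:=Cn_j^{-\alpha/2}.$$

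Fix a level $j_0<J$ and write $\kappa=n_{j_0}$. On $X_J$ we have

$$\Phi=\sum_{j=j_0}^J\Phi_j,\qquad\Phi_{j_0}=I_{j_0}\Phi,\qquad\Phi_j=I_j\sigma_j\quad(j>j_0).$$

For $j>j_0$, the tail $\Phi_{\ge j}=\sum_{i\ge j}\Phi_i$ has norm $O(u_j)$. All these vectors are continuous in $r$.

*Untied heads.* Take $\kappa\asymp\epsilon^{-\gamma}$, and expand

$$G(x,y)=\sum_{j=j_0}^J\Big(\langle\Phi_j(x),\Phi_{\ge j}(y)\rangle+\langle\Phi_{\ge j+1}(x),\Phi_j(y)\rangle\Big). \tag{3.4}$$

Keep the two terms with $j=j_0$, which have rank at most $\kappa$. Discard the terms with $n_j>\kappa^2$, at a total cost of $O(\kappa^{-2\alpha})$.

Up to transposition and a factor $Cn_j^{-\alpha}$, each remaining term is obtained by applying $I_j$ to the columns of a matrix $UV^\top$. Here $U$ has $n_j$ rows, and all rows of $U$ and $V$ have norm at most one. Clip the singular values of $U$ at $\sqrt{n_j/\kappa}$ to obtain $U'$. This operation is continuous, and $\operatorname{rank}(U-U')\le\kappa$ because $\|U\|_F^2\le n_j$. Every column of $U'V^\top$ has Euclidean norm at most $\sqrt{n_j/\kappa}$.

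By Garnaev and Gluskin (1984), for $\kappa<n$ some $\kappa$-dimensional subspace of $\mathbb R^n$ lies within $\ell_\infty$-distance $C\sqrt{\log(en/\kappa)/\kappa}$ of every point of the Euclidean unit ball. Gluing selects such approximants continuously, at the cost of a factor two. Apply this selection to the rescaled columns of $U'V^\top$, and keep $(U-U')V^\top$. We obtain rank at most $2\kappa$ and error $\widetilde O(\sqrt{n_j}/\kappa)$.

The total rank is $O(J\kappa)$, and the total error is

$$\widetilde O\Big(\kappa^{-2\alpha}+\max_{\kappa\le n\le\kappa^2}\frac{n^{1/2-\alpha}}\kappa\Big)=\widetilde O\big(\kappa^{-2\alpha}+\kappa^{-\alpha-1/2}\big)=\widetilde O(\epsilon).$$

*Tied heads.* Take $\kappa\asymp\epsilon^{-\gamma'}$, and define

$$Q=\epsilon^2\Big(\epsilon^2I+\sum_{z\in X_{j_0}}\Phi(z)\Phi(z)^\top\Big)^{-1}.$$

Then $0\preceq Q\preceq I$, and $\|Q^{1/2}\Phi(z)\|_2\le\epsilon$ on $X_{j_0}$. Thus $\|Q^{1/2}\Phi_{j_0}\|_2\le B\epsilon$ everywhere. The matrix $P(x,y)=\Phi(x)^\top(I-Q)\Phi(y)$ is PSD, continuous in $r$, and of rank at most $\kappa$. If $R$ is the Gram matrix of $Q^{1/2}\Phi_{\ge j_0+1}$, then $\|G-P-R\|_\infty=O(\epsilon)$.

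We have $R=T\Gamma T^\top$, where $\Gamma$ is the Gram matrix of the vectors $Q^{1/2}\sigma_j(z)$ for $j_0<j\le J$, and $T$ is the fixed map $(c_j)_j\mapsto\sum_jI_jc_j$. Let $\mathcal C$ consist of all $T\Gamma T^\top$ with $\Gamma$ PSD and with diagonal entries at most $u_j^2$ at level $j$. This set is compact and convex, and it contains $R$.

Moreover $\mathcal C\subset a\mathcal G_N$ for $a=C\kappa^{-\alpha}$, and $\epsilon\le a\le1$ when $\epsilon$ is small. By (2.2), its members are within $\epsilon$ of rank

$$\widetilde O(\kappa^{-2\alpha}\epsilon^{-2})=\widetilde O(\kappa).$$

To cover $\mathcal C$ at radius $\delta$, it suffices to cover each block of $\Gamma$ at radius $\delta/(BJ)^2$. For $i\le j$, block $(i,j)$ is $u_iu_j$ times a submatrix of a member of $\mathcal G_{2n_j}$. So for $\delta=\epsilon/(C\ell)$, inequality (2.3) gives

$$H(\mathcal C,\delta)=\widetilde O\Big(\epsilon^{-2}\max_{j_0<i\le j\le J}n_i^{-\alpha}n_j^{1-\alpha}\Big)=\widetilde O\big(\epsilon^{-2}\kappa^{1-2\alpha}+\epsilon^{-(1+\alpha)/\alpha}\kappa^{-\alpha}\big).$$

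Both terms are $\widetilde O(\kappa^2)$, by the definition of $\gamma'$. Proposition 2.5 now approximates $R$ continuously by PSD matrices of rank $\widetilde O(\kappa)$. Adding $P$ completes the proof. □

*Remark 3.3* (Comparison with Mercer truncation). With $G=I$, the kernel (3.3) has $n$ equal nonzero eigenvalues for Lebesgue measure, and its trace is of order $n^{-\alpha}$. Keeping at most $n/2$ terms leaves uniform error at least $cn^{-\alpha}$. The truncation used by Altabaa and Lafferty (2024) therefore needs dimension at least $c\epsilon^{-d/s}$ on $\mathcal K_s$. For Lipschitz kernels, Theorem 3.3 lowers the exponent from $d$ to $d(d+1)/(2d+1)$ with tied heads. On an interval this is the optimal exponent $2/3$.

*Remark 3.4* (A threshold at $s=d/2$). Without continuity, ordinary random projection reduces the level-$j$ terms of (3.4), with $j_0=0$, to rank $\widetilde O(\min\{n_j,n_j^{-2\alpha}\epsilon^{-2}\})$. Hence $q(\epsilon)=\widetilde O(\epsilon^{-2d/(d+2s)})$. The exponent is attained by (3.3) with $G=I$, since a matrix within $n^{-1/2}/3$ of $I_n$ has rank at least $8n/9$. Thus, for untied heads, continuity costs only logarithms when $s\ge d/2$, and costs a power of $1/\epsilon$ when $s<d/2$.

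## 4. Discussion

We have shown that a relation head over a fixed embedder can follow its target continuously through a compact convex family. Up to logarithms, the extra dimension is at most the square root of the entropy of the family, and this much can be necessary. The square root recalls the rank bound of Barvinok (1995) and Pataki (1998) for semidefinite programs. There it counts constraints on one solution. Here it counts parameters of the target, since order $k^2$ parameters can force $k$ nearly orthogonal directions to become exactly orthogonal somewhere in the family.

Two questions remain open. First, the optimal exponent for tied heads is not determined when $s<d$. Theorem 3.3 places it in $[\gamma,\gamma']$, an interval of length less than $1/4$. The gap comes from the entropy of inner products between coarse and fine features.

Second, our results are existence statements, and they give no modulus of continuity. It would be useful to know which Lipschitz constants can be achieved at the optimal dimension, and whether a training procedure can find such heads.
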